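# The Price of Continual and Sliding Window Release for Private Logistic Regression and Other Curved Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Keeping a private model up to date seems to require paying for every retraining. For logistic regression on a stream of length $T$, the best previously known bound on the total excess loss grows as $T^{1/3}$. We show that no polynomial growth is needed. For every bounded exp-concave loss with finite-dimensional records, one $\epsilon$-differentially private algorithm runs forever and provides a model for every window at every step, with total excess loss polylogarithmic in time. For linear models in dimension $d$, its error is $\tilde O(d)$ times the rate for a single release. Whether this factor can be removed depends on the complex singularities of the loss. Continual release costs only logarithmic factors when the model radius is below the radius of convergence of the loss, and it costs a power of $d$ when the radius is above it. For logistic regression the threshold is $\pi$. Curved losses that are not analytic pay the full factor $d^{1-o(1)}$. The hinge loss, which has no curvature, has error $\tilde\Omega(T^{1/4})$.

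## 1 Introduction

Private empirical risk minimization (ERM) on a fixed dataset is well understood. For convex Lipschitz losses in dimension $d$, the optimal excess loss, summed over the records, is up to logarithms

$$B(d)=\begin{cases} d/\epsilon & \text{under }\epsilon\text{-differential privacy (DP)},\\ \sqrt d/\epsilon & \text{under }(\epsilon,\delta)\text{-DP}\end{cases}$$

(Bassily, Smith and Thakurta 2014). We call this the *batch rate*. It does not grow with the dataset.

Deployed models are updated as records arrive, and each update reveals more about the old records. Watson, Ghosh, Rozemberczki and Sarkar (2022) studied such updates, for the whole history and for sliding windows, with logistic regression as their test case. Their algorithms keep the privacy loss constant over an infinite horizon. However, they need strong convexity and smoothness, and they minimize the risk on the whole history only at exponentially spaced times. Can one have an accurate minimizer at *every* step, and at what cost?

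Kasiviswanathan, Nissim and Jin (2017) obtained total excess loss $\tilde O(\sqrt d/\epsilon)$ at every step for least squares and for strongly convex losses. For other convex losses, including the logistic loss, their bound is $\tilde O((Td/\epsilon^2)^{1/3})$. We know of no later improvement for logistic regression.

**Our contributions.** Theorem 1 removes the polynomial dependence on time for every bounded exp-concave loss with finite-dimensional records. It holds under pure DP, over an infinite horizon, and for all windows and all convex regularizers at once. For logistic regression on $n$ records, the average excess risk falls as $1/n$ instead of $n^{-2/3}$, up to logarithms.

We then locate the point at which continual release becomes harder than a single release. Consider a loss $\psi(\langle x,\theta\rangle)$ with $\|x\|\le1$ and $\|\theta\|\le R$. Let $r(\psi)$ be the radius of convergence of $\psi$ at $0$. The table gives the total excess loss, up to logarithms.

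| Loss | Upper bound | Lower bound |
|---|---|---|
| curved, $R<r(\psi)$ | $B(d)$ | $B(d)$ |
| curved, $R>r(\psi)$ | $d\,B(d)$ | $d^{\Omega(1)}B(d)$ |
| curved, not analytic on $(-R,R)$ | $d\,B(d)$ | $d^{1-o(1)}B(d)$ |
| logistic, $R$ large | $d\,B(d)$ | $d^{1-O(1/R)}B(d)$ |
| hinge | not studied here | $T^{1/4}$ |

The three middle lower bounds hold for infinitely many $d$, on streams of length polynomial in $d$. For worst-case curved linear models, the optimal exponent of $d$ is therefore $2$ under pure DP and $3/2$ under approximate DP.

## 2 Related Work

Continual release and the dyadic hierarchy are due to Dwork et al. (2010) and Chan, Shi and Song (2011). The hierarchy is now known to be optimal for counting (Bairaktari, Dahl and Larsen 2026; Harrison and Leeman 2026). Cummings et al. (2018) treat growing databases. Recent work studies continual release with relative error (Li, Wang and Ye 2026) and for data-monotone maximization (Chaturvedi, Henzinger and Upadhyay 2026). Our guarantees are purely additive.

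Our first upper bound rests on query release with relative error. For $\delta>0$, the counting guarantee we need is essentially that of PREM (Ghazi et al. 2025), and we use their idea of repeatedly setting aside the part of the universe that is already accurate. To reach pure DP, we replace their search step by an exponential mechanism over decision lists, inside the multiplicative weights scheme of Hardt, Ligett and McSherry (2012). We then adapt the likelihood envelope and rounding argument of Fitzsimons (2026). Our second upper bound combines Taylor expansion of the loss (Zhang et al. 2012) with Gaussian process noise (Hall, Rinaldo and Wasserman 2013).

Jain et al. (2023) proved polynomial lower bounds for continual release by using later records to query earlier ones, and we do the same. Our decoding step draws on the composition of attacks in Bun, Ullman and Vadhan (2014) and on trace-norm bounds (Edmonds, Nikolov and Ullman 2020). Spectra of functions on the cube serve a similar purpose in sketching (Li, Wang and Woodruff 2020). The link to analyticity comes from a quantitative version of an argument of Helson, Kahane, Katznelson and Rudin (1959), together with linear combinations of Bernstein polynomials (Butzer 1953).

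## 3 Preliminaries

**Empirical risk minimization.** Models lie in a compact convex set $\Theta$, and the loss $\ell(\theta,z)$ is continuous in $\theta$. For a dataset $D$, put $F_D(\theta)=\sum_{z\in D}\ell(\theta,z)$. A *regularizer* $\Pi$ is a continuous convex function, zero by default. The *excess loss* of $\theta$ on $D$ is
$$(F_D+\Pi)(\theta)-\min_\Theta(F_D+\Pi).$$
Dividing by $|D|$ gives the excess empirical risk.

**Definition 1 (Exp-concavity and dimension).** A loss is $\gamma$-*exp-concave* if $e^{-\gamma\ell(\cdot,z)}$ is concave for every $z$. It has *dimensions* $(d,b)$ if there is a constant $C$ with the following property. For every $n$, models can be rounded to a set of $(Cn)^d$ models, and records to a set of $(Cn)^b$ records, so that each rounding changes $\ell$ by at most $1/n$.

Every Lipschitz loss on bounded subsets of $\mathbb R^d\times\mathbb R^b$ has dimensions $(d,b)$.

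**Definition 2 (Curved linear model).** A *linear model* has $\ell(\theta,x)=\psi(\langle x,\theta\rangle)$, where $x,\theta\in\mathbb R^d$, $\|x\|\le1$ and $\|\theta\|\le R$. The label is absorbed into the sign of $x$. Write $\varphi=\psi'$. The model is *curved* if $\varphi(0)\ne0$ and the difference quotients of $\varphi$ on $[-R,R]$ lie in some interval $[\mu_0,\mu_1]$ with $\mu_0>0$. Finally, $r(\psi)$ is the supremum of those $r\geq 0$ for which $\psi|_{(-r,r)}$ extends holomorphically to the disc $|z|<r$.

If $\varphi(0)=0$, then $\theta=0$ is optimal for all data, so that case is trivial. The losses $(1+t)^2$ and $e^t$ have $r(\psi)=\infty$. The logistic loss $\ln(1+e^t)$ has $r(\psi)=\pi$. The asymmetric squared loss $(1+t)^2+\max(0,1+t)^2$ is curved but not analytic at $-1$.

**Definition 3 (Differential privacy).** An algorithm is $(\epsilon,\delta)$-DP if, for inputs differing in one record, the probabilities $p,p'$ of any event concerning its entire output satisfy $p\le e^\epsilon p'+\delta$.

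We assume $\epsilon\le1$, and we read $B(\cdot)$ according to whether $\delta=0$ or $\delta>0$. Constants may depend on $C$, $\psi$ and $R$. The notation $\tilde O$ hides powers of the logarithms of the time, the dimensions and the inverse accuracy and confidence parameters, and of $1/\delta$ when $\delta>0$.

### Problem description

One record arrives per step. At time $t$ we want an accurate model for each window $D_{[u:t]}$. Taking $u=1$ gives cumulative release, and $u=t-w+1$ gives a sliding window.

Our lower bounds concern the easiest version of the problem. Let $\alpha^*(d,T)$ be the infimum of those $\alpha$ for which some private algorithm has
$$\mathbb E\max_{t\le T}\big(\text{excess loss of }\theta_t\text{ on }D_{[1:t]}\big)\le\alpha$$
on every fixed stream of length $T$.

### Basic approaches and multi-resolution release

Retraining every $\tau$ steps gives error about $\tau+\sqrt{dT/\tau}/\epsilon$, which is the source of the $T^{1/3}$ bound. A dyadic hierarchy reuses records far less often. The difficulty is that the minimizers of two blocks do not determine the minimizer of their union. We therefore publish summaries that can be merged.

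> **Algorithm 1: Multi-resolution release of summaries**
>
> 1. At time $t$, for each $j\geq 0$ with $2^j\mid t$, publish a summary of the last $2^j$ records. Use privacy parameters $(\epsilon,\delta)/(2(j+1)^2)$ and failure probability $\beta/(4t^2(j+1)^2)$.
> 2. For a window of $n$ records, split it into at most $2\log_2n+2$ dyadic blocks. Add up the objectives given by their summaries, add $\Pi$, and output a minimizer.

Each record lies in one block per level, so Algorithm 1 is $(\epsilon,\delta)$-DP by composition. With probability $1-\beta$, no summary ever fails.

One lemma handles both privacy notions. Identify a dataset over a finite universe $\mathcal Z$ with its histogram $h$. Call a mechanism $\rho$-*regular* if it has a positive output density $p_h$ for every $h\in\mathbb R^{\mathcal Z}$, and
$$\partial^2\ln p_h(y)/\partial h_z^2\ge-\rho\qquad\text{for all }h,y,z.$$

**Lemma 1.** *A $\rho$-regular mechanism is $(\epsilon,\delta)$-DP if $\rho\le\epsilon^2/(32\ln(2/\delta))$. If $\rho\le\epsilon^2/(32\ln(8|\mathcal Z|/\beta))$, then some $\epsilon$-DP mechanism is within total variation distance $\beta$ of it on every dataset.*

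## 4 Continual and sliding window release for exp-concave losses

Here the summary of a block is a synthetic dataset. Preserving all losses to a uniform additive error would cost about $\sqrt n$. We need less. When two models have very different losses on many records, their midpoint is much better than their average, so we can tolerate a large error in comparing them. It suffices to answer each comparison $q=\ell(\theta,\cdot)-\ell(\theta',\cdot)$ up to a small multiple of $\sum_z q(z)^2$.

We start with a family $\mathcal S$ of subsets of $\mathcal Z$. A *list* $L$ is a finite, possibly empty, sequence of pairs $(S,\sigma)\in\mathcal S\times\{\pm1\}$. Given a region $U\subseteq\mathcal Z$, it defines a function. If $z\in U$ lies in some listed set, then $L(z)$ is the sign of the first such set. Otherwise $L(z)=0$.

> **Algorithm 2: Counts with relative error**
>
> Input: histogram $h$, size $n$, family $\mathcal S$, $\zeta\le1/2$, and $\rho,\beta\in(0,1)$.
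>
> Set $J=\lceil4\ln(|\mathcal Z|+1)/\zeta^2\rceil$, $N=(J+1)(1+\log_2n)$, $\eta=\sqrt{\rho/(4N)}$ and $a=\eta^{-1}\ln(12N(|\mathcal S|+J)/\beta)$. Start with $U=\mathcal Z$ and $M=n$.
>
> 1. Let $g_1$ be the uniform measure of mass $M$ on $U\cup\{\bot\}$.
> 2. For $i=1,\dots,J$, put $G_i(L)=\langle L,h-g_i\rangle-\zeta\langle|L|,h+g_i\rangle$. Draw $L_i$ with probability proportional to $(4|\mathcal S|)^{-\mathrm{length}(L)}e^{\eta G_i(L)}$. Let $g_{i+1}\propto g_ie^{\zeta L_i}$ have mass $M$.
> 3. If $M<8a/\zeta$, set $\hat h=\frac1J\sum_{i\le J} g_i$ on $U$ and return $\hat h$.
> 4. Otherwise draw $i\le J$ with probability proportional to $e^{-\eta\langle|L_i|,h\rangle}$. Set $\hat h=g_i$ on $U\setminus\operatorname{supp}L_i$. Replace $U$ by $\operatorname{supp}L_i$ and $M$ by $M/2$, and go to line 1.

A list collects many small violated queries into one large violated query, while each record still affects its score by $O(1)$.

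**Privacy and Utility Guarantees.** Running Algorithm 2 on each binary digit of real-valued queries gives the following.

**Lemma 2.** *Let $\mathcal Q$ be a finite family of functions $\mathcal Z\to[-1,1]$, and let $\xi,\rho,\beta\in(0,1)$. There is a $\rho$-regular mechanism whose output determines answers $a_q$ with the following property. On every dataset of $n$ records, with probability $1-\beta$, all $q\in\mathcal Q$ satisfy*
$$|a_q-\langle q,h\rangle|\le\xi\langle q^2,h\rangle+A,\qquad A=\tilde O\!\left(\frac{\ln(2|\mathcal Q|)}{\xi}\sqrt{\frac{\ln(2|\mathcal Z|)}{\rho}}\right).\tag{1}$$
*The hidden factors are polylogarithmic in $n$, $1/\xi$, $1/\beta$ and $\ln(2|\mathcal Z|)$.*

**Theorem 1.** *Let $\ell$ take values in $[0,1]$, be $\gamma$-exp-concave with $\gamma\le1$, and have dimensions $(d,b)$. For every $\delta\ge0$ there is an $(\epsilon,\delta)$-DP algorithm for infinite streams with the following guarantee. With probability $1-\beta$, for all $u\le t$ and all regularizers, its model for $D_{[u:t]}$ has excess loss*
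$$\tilde O\big(d\,B(b)/\gamma\big).$$
*For a curved linear model this is $\tilde O(d^2/\epsilon)$ when $\delta=0$, and $\tilde O(d^{3/2}/\epsilon)$ when $\delta>0$.*

The theorem also covers multinomial logistic regression and Poisson regression on bounded domains.

## 5 Release at the batch rate

Inside the radius of convergence, the loss is an inner product of two bounded feature vectors. A noisy sum of the records' features is then a mergeable summary.

**Theorem 2.** *For a curved linear model with $R<r(\psi)$, the bound in Theorem 1 improves to $\tilde O(B(d))$. If the window has $n$ records and $\Pi$ is $\lambda n$-strongly convex, the excess loss is also $\tilde O(B(d)^2/(\lambda n))$. For $\delta>0$ and $\Pi=0$, each model can be computed in polynomial time in real arithmetic.*

For example, take binary logistic regression with penalty $\lambda\|\theta\|^2$ per record, the form of objective used by Watson et al. Every minimizer has $\|\theta\|^2\le(\ln2)/\lambda$, so for $\lambda\ge0.1$ we may take $R=3<\pi$. Under pure DP, every window of $n$ records then has excess empirical risk $\tilde O(d^2/(\lambda\epsilon^2n^2))$. This is the rate for a single release.

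## 6 Lower bounds

A record of very small norm adds an almost linear term to the objective. Many such records can steer the minimizer without adding curvature. A continual algorithm must therefore reveal the gradient of the earlier data at many points, and the information in those gradients depends on how far $\psi$ extends into the complex plane.

**Theorem 3.** *For every curved linear model there is $\kappa=\kappa(\psi,R)\in[0,1]$ such that, for infinitely many $d$,*
$$\alpha^*(d,T)\ge d^{\kappa-o(1)}B(d)$$
*whenever $T\ge d^{15}$, $1/d\le\epsilon\le1$ and $0\le\delta\le d^{-2}$. Moreover:*

1. *if $R>r(\psi)$, then $\kappa>0$;*
2. *if $\psi$ is not real-analytic on $(-R,R)$, then $\kappa=1$;*
3. *for the logistic loss, $\kappa\ge1-73/R$.*

*In the same parameter range, $\alpha^*(d,T)=\Omega(B(d)/\log^2d)$ for all large $d$.*

Curvature cannot be dropped from Theorem 1.

**Theorem 4.** *For the hinge loss $\psi(t)=\max(0,1+t)$ with $R=3$, $\delta\le0.1$ and $d\ge\log_2T$, we have $\alpha^*(d,T)=\Omega(T^{1/4}/\log^{3/2}T)$.*

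## 7 Conclusion

For curved linear models, publishing at every step and for every window costs only polylogarithmic factors in time. The remaining cost is in the dimension. It is at most a factor $d$, and it appears when the model radius passes the radius of convergence of the loss.

**Limitations.** The algorithm of Theorem 1 and the conversion to pure DP are not computationally efficient. For the logistic loss, the constant in Theorem 1 is $e^{O(R)}$. We do not determine the exact exponent for analytic losses with $R>r(\psi)$, or the behavior at $R=r(\psi)$. The exponent $15$ has not been optimized.

## Appendix A: Proofs

### A.1 Relevant Results

For $f:\{\pm1\}^k\to\mathbb C$, let $\|f\|_A=\sum_S|\hat f(S)|$, where $\hat f(S)$ is the coefficient of $\chi_S(x)=\prod_{i\in S}x_i$. This norm is submultiplicative, and $\|f\|_\infty\le\|f\|_A\le2^{k/2}\|f\|_\infty$.

**(R1)** (Bun and Steinke 2016.) A mechanism is $\rho$-zCDP if the Rényi divergence of each order $\lambda>1$ between its outputs on adjacent inputs is at most $\rho\lambda$. This implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP. It also implies $4\rho$-zCDP for inputs at distance two.

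**(R2)** (A form of the fingerprinting lemma of Bun, Steinke and Ullman 2017.) Let $P$ be uniform on $[-1,1]$, and let $z_i$ be independent signs with mean $P$. Any estimate $\hat z\in[-1,1]$ computed from these signs satisfies
$$\mathbb E\Big[(\hat z-P)^2+(\hat z-P)\sum_i(z_i-P)\Big]\ge1/3.$$
Indeed, let $g(P)=\mathbb E[\hat z\mid P]$. The second term has mean $\mathbb E(1-P^2)g'(P)=2\mathbb EPg(P)$. The first has mean at least $1/3-2\mathbb EPg(P)$.

**(R3)** (See Vershynin 2018.) An $m\times p$ matrix of independent uniform signs has expected squared operator norm $O(m+p)$. Also, let $g$ be a standard Gaussian vector, and let $v$ be an $O(1)$-Lipschitz, $O(1)$-bounded map on a subset of $\mathbb R^p$ of diameter $O(1)$. By the Sudakov–Fernique inequality and Gaussian concentration, $\sup_w\langle g,v(w)\rangle=O(\sqrt{p+\ln(1/\beta)})$ with probability $1-\beta$.

**(R4)** (The two-constants theorem on a half-disc; see Ransford 1995.) For each $\varrho<1$ there is $\omega\in(0,1)$ with the following property. A polynomial bounded by $M_1$ on the unit disc, and by $M_0\le M_1$ on $[-1,1]$, is bounded by $M_0^\omega M_1^{1-\omega}$ on $|z|\le\varrho$.

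**(R5)** (O'Donnell 2014, Section 5.3.) For odd $k$ and odd $l$, the absolute values of the level-$l$ Fourier coefficients of majority sum to
$$\frac kl\binom{(k-1)/2}{(l-1)/2}2^{1-k}\binom{k-1}{(k-1)/2}.$$
Hence $\|\mathrm{Maj}_k\|_A=\Omega(2^{k/2}/\sqrt k)$.

### A.2 Proof of Lemma 1

Let $e$ be a signed standard basis vector. The function $t\mapsto\ln p_{h+te}(y)+\rho t^2/2$ is convex. Comparing its values at $-1$, $0$ and $\lambda-1$ gives
$$p_h^\lambda\,p_{h-e}^{1-\lambda}\le e^{\rho\lambda(\lambda-1)/2}\,p_{h+(\lambda-1)e}.$$
Integration yields $(\rho/2)$-zCDP for adding or removing a record. The first claim follows from (R1).

For the second claim, define
$$\bar p_h(y)=\sup_{\Delta\in\mathbb Z^{\mathcal Z}}e^{-\epsilon\|\Delta\|_1/4}\,p_{h+\Delta}(y).$$
Replacing a record changes $\bar p_h$ by a factor of at most $e^{\epsilon/2}$. Sampling in proportion to $\bar p_h$ is therefore $\epsilon$-DP. Since $\bar p_h\ge p_h$, it remains to show that $\int\bar p_h\le1+\beta$.

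Put $s=(8/\epsilon)\ln(8|\mathcal Z|/\beta)$, so that $\rho s\le\epsilon/4$. Round each $\Delta_z$ independently and without bias to one of the two nearest multiples of $s$, obtaining $\Delta'$. Then $\mathbb E|\Delta'_z|=|\Delta_z|$ and $\operatorname{Var}\Delta'_z\le s|\Delta_z|$. Jensen's inequality, applied one coordinate at a time, gives
$$\ln p_{h+\Delta}(y)-\tfrac\epsilon4\|\Delta\|_1\le\mathbb E\big[\ln p_{h+\Delta'}(y)-\tfrac\epsilon8\|\Delta'\|_1\big].$$
Thus $\bar p_h\le\sum_{\Delta'\in s\mathbb Z^{\mathcal Z}}e^{-\epsilon\|\Delta'\|_1/8}p_{h+\Delta'}$. With $x=e^{-\epsilon s/8}=\beta/(8|\mathcal Z|)$, the right side integrates to $(1+\frac{2x}{1-x})^{|\mathcal Z|}\le e^{\beta/2}\le1+\beta$. ∎

### A.3 Proof of Lemma 2

**Regularity.** Regard the sequence of random draws as the output of Algorithm 2. It determines $\hat h$. There are at most $1+\log_2n$ stages, and so at most $N$ draws. Given the earlier draws, each draw has log-weights affine in $h$, and the coefficient of $h_z$ lies in $[-2\eta,2\eta]$. The second derivative of its log-probability is minus the variance of this coefficient. The algorithm is therefore $4N\eta^2=\rho$-regular.

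**Good draws.** With probability $1-\beta$, the following hold throughout the run.

- (i) $G_i(L_i)\ge G_i(L')-a$ for every list $L'$ of length at most one. In particular, $G_i(L_i)\ge-a$.
- (ii) Appending one pair to $L_i$ increases $G_i$ by at most $a$.
- (iii) Line 4 minimizes $\langle|L_i|,h\rangle$ to within $a$.

The weights $(4|\mathcal S|)^{-\mathrm{length}(L)}$ sum to $2$. Comparing with the best $L'$ shows that a draw violates (i) with probability at most $8|\mathcal S|e^{-\eta a}$. For (ii), map each violating list to an extension that witnesses the violation. This map is injective, and it multiplies probabilities by at least $e^{\eta a}/(4|\mathcal S|)$. So a draw violates (ii) with probability at most $4|\mathcal S|e^{-\eta a}$. A draw violates (iii) with probability at most $Je^{-\eta a}$. A union bound proves the claim.

**Accuracy for counts.** We show by induction that $h(U)\le M$ in every stage. Given this bound, pad $h|_U$ to mass $M$ at $\bot$. After normalization, its relative entropy to $g_1$ is at most $\ln(|\mathcal Z|+1)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, update $i$ decreases the relative entropy by at least
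$$\frac\zeta M\big(\langle L_i,h-g_i\rangle-\zeta\langle|L_i|,g_i\rangle\big).$$
Summing over $i$ gives
$$\frac1J\sum_{i\le J}\big(G_i(L_i)+\zeta\langle|L_i|,h\rangle\big)\le\frac{\zeta M}4.\tag{2}$$
If $M\ge8a/\zeta$, then (2), (i) and (iii) show that the next region has $h$-mass at most $M/4+a/\zeta+a\le M/2$. This completes the induction.

Let $W$ be the region on which a stage sets $\hat h$. For all $S\in\mathcal S$,
$$|(h-\hat h)(S\cap W)|\le\zeta(h+\hat h)(S\cap W)+3a.$$
In a non-final stage, this is (ii) applied to $(S,\pm1)$. In the final stage, average (i) over $i$ with $L'=(S,\pm1)$, and use (2) and $\zeta M/4<2a$. The regions $W$ partition $\mathcal Z$. Summing over them and using $\zeta\le1/2$ gives
$$|h(S)-\hat h(S)|\le4\zeta h(S)+6a(1+\log_2n).\tag{3}$$

**Real values.** For $0\le j\le\lceil\log_2n\rceil$, let $S^\pm_{q,j}$ be the set where $\pm q>0$ and the binary digit of $|q|$ of weight $2^{-j}$ is one. For each $j$, run Algorithm 2 on these sets with $\zeta=\xi2^{-j}/4$, obtaining $\hat h_j$. Split $\rho$ and $\beta$ evenly among the runs; regularity parameters add. Put
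$$a_q=\sum_j2^{-j}\big(\hat h_j(S^+_{q,j})-\hat h_j(S^-_{q,j})\big).$$

Truncating the binary expansion costs at most $1$. The relative terms of (3) contribute
$$\xi\sum_j4^{-j}h(S^+_{q,j}\cup S^-_{q,j})\le\xi\langle q^2,h\rangle.$$
In run $j$ we have $a=\tilde O(2^j\xi^{-1}\ln(2|\mathcal Q|)\sqrt{\ln(2|\mathcal Z|)/\rho})$, and this term is multiplied by $2^{-j}$. This proves (1). ∎

### A.4 Proof of Theorem 1

For a block $D$ of size $n$, round the records to the set $\mathcal Z$ of Definition 1. Let $\mathcal Q$ consist of the functions $\ell(\theta,\cdot)-\ell(\theta',\cdot)$ for pairs of rounded models. Then $\ln|\mathcal Z|=\tilde O(b)$ and $\ln|\mathcal Q|=\tilde O(d)$. Apply Lemmas 1 and 2 with $\xi=\gamma/12$ and the parameters assigned by Algorithm 1. Under either privacy notion, $A=\tilde O(dB(b)/\gamma)$.

The summary is any $D'\in\mathcal Z^n$ whose histogram satisfies (1) for the released answers, and its objective is $F_{D'}$. If there is no such dataset, output a fixed one. On the good event one exists, namely the rounded block. Undoing the roundings changes each sum below by $O(1)$. Hence, for all $\theta,\theta'\in\Theta$ and $q=\ell(\theta,\cdot)-\ell(\theta',\cdot)$,
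$$\sum_Dq-\sum_{D'}q\le\frac\gamma{12}\Big(\sum_Dq^2+\sum_{D'}q^2\Big)+A',\tag{4}$$
where $A'=2A+O(1)$. This inequality adds over blocks. It therefore holds for any window $D$ and the union $D'$ of its summaries, with $A'=\tilde O(dB(b)/\gamma)$.

Exp-concavity, together with $\ln\cosh x\ge x^2/3$ for $|x|\le1/2$, gives
$$\frac{\ell(\theta,z)+\ell(\theta',z)}2-\ell\Big(\frac{\theta+\theta'}2,z\Big)\ge\frac1\gamma\ln\cosh\frac{\gamma q(z)}2\ge\frac{\gamma q(z)^2}{12}.$$
So if one of the two models minimizes the regularized loss of a dataset, the other has excess loss at least $\frac\gamma6\sum q^2$ on that dataset.

Let $\theta$ minimize $F_{D'}+\Pi$, and let $\theta'$ minimize $F_D+\Pi$. Let $X$ be the left side of (4). It equals the excess loss of $\theta$ on $D$ plus that of $\theta'$ on $D'$. Thus $X\le X/2+A'$, and the output $\theta$ has excess loss at most $2A'$.

Finally, in a curved linear model $e^{-\gamma\psi}$ is concave on $[-R,R]$ whenever $\gamma\varphi^2\le\mu_0$ there. After an affine rescaling of $\psi$, the hypotheses hold with $b=d$ and constant $\gamma$. ∎

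### A.5 Proof of Theorem 2

Write $\psi(t)=\sum_ka_kt^k$. For a block of size $n$, truncate the series at a degree $K=O(\log(2n))$ at which the derivative has error at most $1/n$ on $[-R,R]$. Define
$$\Phi(x)=\bigoplus_{k\le K}\operatorname{sgn}(a_k)\sqrt{|a_k|R^k}\,x^{\otimes k},\qquad\Xi(\theta)=\bigoplus_{k\le K}\sqrt{|a_k|R^k}\,(\theta/R)^{\otimes k}.$$
Their inner product is the truncated loss. Since $\sum_k(1+k^4)|a_k|R^k<\infty$, the norm of $\Phi$ and the first two derivatives of $\Xi$ are bounded independently of $d$ and $K$.

Round each coordinate of each record toward zero, on a grid of spacing $1/(n\sqrt d)$. Release $y=\sum_x\Phi(x)+\sigma g$, where $g$ is standard Gaussian and $\sigma^2=\sup\|\Phi\|^2/\rho$. This mechanism is $\rho$-regular. Apply Lemma 1 with $\ln|\mathcal Z|=\tilde O(d)$. The objective of the summary is $\tilde F(\theta)=\langle y,\Xi(\theta)\rangle$.

Rounding and truncation change the gradient by $O(1)$. To bound the noise, apply (R3) to the map sending $(\theta,u)$, with $\|u\|\le1$, to the derivative of $\Xi$ at $\theta$ in direction $u$. After summing over the blocks of a window,
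$$\sup_\theta\|\nabla\tilde F(\theta)-\nabla F_D(\theta)\|\le G=\tilde O(B(d)).$$
Let $\theta$ minimize $\tilde F+\Pi$, and let $\theta^*$ minimize $F_D+\Pi$. The excess loss $X$ of $\theta$ satisfies $X\le G\|\theta-\theta^*\|\le2RG$. Under strong convexity we also have $X\ge\lambda n\|\theta-\theta^*\|^2/2$, and hence $X\le2G^2/(\lambda n)$.

When $\delta>0$, the vector $y$ need not be written down. The noise gradients form a Gaussian process whose covariances are derivatives of $\sigma^2\sum_{k\le K}|a_k|R^{-k}\langle\theta,\theta'\rangle^k$. Each can be sampled in polynomial time, conditionally on those already sampled. Run $n^2$ steps of projected gradient descent with $\nabla\tilde F$. By the standard regret bound and the convexity of $F_D$, the average iterate has excess loss $O(G+1)$. ∎

### A.6 Proof of Theorem 3

We first reduce the lower bound to an estimate on spectral norms.

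**Lemma 3.** *Fix $0<r<R$, and let $d$ be large, with the parameters of Theorem 3. Let $m=2^k\le d^2$. Suppose $f:\{\pm1\}^k\to\mathbb R$ has $\|f\|_A\le r$ and at most $d/2$ nonzero Fourier coefficients. Put $\Lambda=\|\varphi\circ f\|_A$. Then, for some $c=c(\psi,R,r)>0$,*
$$\alpha^*(d,T)\ge\frac{cB(d)}{\log^2d}\min\Big\{\Lambda,\frac{\Lambda^2}{1+m/d}\Big\}-1.$$

*Proof.* Assume $\Lambda>0$, and let $\mathcal A$ be a private algorithm with error at most $\alpha$, where $\alpha>0$. We will run it at most $L=\Theta(\log d)$ times, where $L\ge\ln d$ is fixed in Step 4. Put $p=\lceil d/2\rceil$.

**Step 1: a hard estimation problem.** A *cell* is a random list of $s$ vectors in $\{\pm1\}^p$, with mean $\bar z$. Let $c_0>0$ be a small constant.

- If $\delta=0$, the cell consists of $s=\lfloor c_0d/(L\epsilon)\rfloor$ copies of one uniform vector.
- If $\delta>0$, draw $P$ uniformly from $[-1,1]^p$. Draw $s_0=\lfloor c_0\sqrt{d/L}\rfloor$ vectors $z_i$ from the product distribution with mean $P$, and repeat each $\lfloor1/\epsilon\rfloor$ times.

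In both cases $s=\Omega(B(d)/\log d)$. We claim that any estimate $\hat z\in[-1,1]^p$ obtained by composing $L$ algorithms, each $(\epsilon,\delta)$-DP, satisfies
$$\mathbb E\|\hat z-\bar z\|^2>p/100.\tag{5}$$

Suppose not. If $\delta=0$, then with probability at least $1/2$ the signs of $\hat z$ match $\bar z$ in all but $p/50$ coordinates. For an estimate independent of the cell, this has probability at most $e^{-p/3}$. Group privacy gives $1/2\le e^{L\epsilon s-p/3}$, which is false for small $c_0$.

If $\delta>0$, then $\mathbb E\|\hat z-P\|^2\le p/50+2p/s_0\le p/6$. By (R2),
$$\sum_{i\le s_0}\mathbb E\langle\hat z-P,z_i-P\rangle\ge p/6.$$
The estimate is $(L,3L/d)$-DP with respect to all copies of $z_i$. Suppose these copies are replaced in the input by copies of an independent sample. By Hoeffding's inequality, the $i$th inner product then exceeds $4\sqrt{pL}$ with probability at most $e^{-2L}$. On the true input, this probability is therefore at most $e^{-L}+3L/d$. The inner product never exceeds $4p$, so its mean is $O(\sqrt{dL})$. This is a contradiction for small $c_0$.

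**Step 2: the dataset.** Split the coordinates into $\lfloor d/2\rfloor$ *address* coordinates and $p$ *payload* coordinates. Put $R_1=(r+R)/2$. For $u,v\in\{\pm1\}^k$, define address vectors indexed by the Fourier support of $f$:
$$x_u=\frac{\sqrt r}{R_1}\Big(|\hat f(S)|^{1/2}\chi_S(u)\Big)_S,\qquad w_v=\frac{R_1}{\sqrt r}\Big(\operatorname{sgn}\hat f(S)\,|\hat f(S)|^{1/2}\chi_S(v)\Big)_S.$$
Then $\|x_u\|\le r/R_1$, $\|w_v\|\le R_1$ and $\langle x_u,w_v\rangle=f(uv)$, where $uv$ is the coordinatewise product.

For each $u$, draw an independent cell, with mean $\bar z_u$. Turn each of its vectors $z$ into the record $(x_u,\varsigma z/\sqrt p)$, where $\varsigma=\sqrt{1-r^2/R_1^2}$.

The $i$th vectors of the $m$ cells form a uniform sign matrix. By (R3), the triangle inequality and Markov's inequality, there is an integer $\nu=O(s(1+m/d))$ such that, with probability $0.999$, the outer products of the payloads sum to a matrix of norm at most $\nu$.

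Now add public records: $sm$ copies of each address basis vector and $\nu$ copies of each payload basis vector. Let $H=\operatorname{diag}(smI,\nu I)$. On the event above, the resulting dataset satisfies $H\preceq\sum xx^\top\preceq3H$. Its loss $F$ then satisfies, for feasible $\theta$ and $\theta+\Delta$,
$$\frac{\mu_0}2\|\Delta\|_H^2\le F(\theta+\Delta)-F(\theta)-\langle\nabla F(\theta),\Delta\rangle\le\frac{3\mu_1}2\|\Delta\|_H^2.\tag{6}$$
The dataset has $O(d^5)$ records.

**Step 3: linear tilts.** Let $y_1,\dots,y_m$ have norm at most $Y=O(d^5\log d)$, and put $y_0=0$. After the dataset, append for each $j$ a run of $N$ copies of the record $(y_{j-1}-y_j)/(N\varphi(0))$. By Taylor's theorem, the objective after run $j$ is
$$F(\theta)-\langle y_j,\theta\rangle+\text{constant},$$
up to an error $O(mY^2/N)$. Choose $N=O(mY^2)$ so that this error is at most $1$ and all records have norm at most $1$. The stream has length at most $d^{15}$, and we pad it with zeros.

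By Markov's inequality, with probability $1-1/(1000L)$, one execution of $\mathcal A$ minimizes all $m$ tilted objectives to within
$$\bar\alpha=1000L\alpha+2.$$

**Step 4: from minimizers to gradients.** We estimate $\nabla F(\theta_v)$ at all the points $\theta_v=(w_v,0)$ in parallel. Each round uses one fresh execution of $\mathcal A$. Put
$$\gamma_0=\min\{R-R_1,\,1/(3\mu_1),\,1\},\qquad\eta_0=\min\{\mu_0,\,\gamma_0/(16R^2),\,1\}.$$
Maintain a common scale $\lambda$, the matrix $M=H+\lambda I$, and a guess $y$ for each $v$. With $e=y-\nabla F(\theta_v)$, the invariant is
$$E:=\|e\|_{M^{-1}}^2\le\lambda.$$
It holds initially with $y=0$ and a public $\lambda=O(d^5)$.

While $\lambda\ge8\bar\alpha/\gamma_0$, obtain an $\bar\alpha$-minimizer $\theta_v+\Delta$ of $F-\langle y,\cdot\rangle$. Then update
$$y\leftarrow y-\eta_0M\Delta,\qquad\lambda\leftarrow(1-\eta_0\gamma_0/4)\lambda.$$
There are at most $L=O(\log d)$ rounds, and the guesses always satisfy the norm bound of Step 3.

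We check the invariant. The point $\theta_v+\gamma_0M^{-1}e$ is feasible, because $\|M^{-1}e\|^2\le E/\lambda\le1$. By (6), it improves on $\theta_v$ in the tilted objective by at least $\gamma_0E/2$. The lower bound in (6) then gives
$$\langle e,\Delta\rangle\ge\gamma_0E/2+\mu_0\|\Delta\|_H^2/2-\bar\alpha.$$
Using $\|\Delta\|\le2R$ and $\eta_0\le\mu_0$, we get
$$\|e-\eta_0M\Delta\|_{M^{-1}}^2\le(1-\eta_0\gamma_0)E+2\eta_0\bar\alpha+4\eta_0^2R^2\lambda\le(1-\eta_0\gamma_0/2)\lambda.$$
Decreasing $\lambda$ increases this squared norm by a factor of at most $(1-\eta_0\gamma_0/4)^{-1}$. Since $1-x/2\le(1-x/4)^2$, the invariant is preserved.

At the end $\lambda=O(\bar\alpha)$. The payload part of each $e$ thus has squared Euclidean norm at most $(\nu+\lambda)\lambda=O(\bar\alpha(\nu+\bar\alpha))$.

**Step 5: decoding.** Let $V$ be the symmetric matrix with $V_{vu}=\varphi(f(uv))$, and let $Z$ have rows $\bar z_u$. The payload part of $\nabla F(\theta_v)$ is $(\varsigma s/\sqrt p)(VZ)_v$ plus a public vector. With probability $0.998$, we therefore obtain $VZ+W$, where every row of $W$ has squared norm $O(p\bar\alpha(\nu+\bar\alpha)/s^2)$.

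The characters $\chi_S$ diagonalize $V$, with eigenvalues $m\,\widehat{\varphi\circ f}(S)$. Hence there is an orthogonal matrix $Q$ for which $QV=|V|$, and every diagonal entry of $|V|$ equals $\Lambda$.

Given a private cell, place it at a uniformly random index $u$, and generate the other cells independently. Take row $u$ of $Q(VZ+W)$, subtract the contributions of the other cells, divide by $\Lambda$, and clip to $[-1,1]^p$. Before clipping, the error is $(QW)_u/\Lambda$.

All cells are independent and identically distributed, so $u$ is independent of the dataset and of all the executions. Since $Q$ preserves the Frobenius norm, the mean squared error is at most
$$O\Big(\frac{p\,\bar\alpha(\nu+\bar\alpha)}{s^2\Lambda^2}\Big)+0.008p.$$
The tilts depend only on earlier outputs, so this estimate is a composition of at most $L$ private executions. By (5), $\bar\alpha(\nu+\bar\alpha)=\Omega(s^2\Lambda^2)$. Substituting $\nu$, $s$ and $\bar\alpha$ proves the lemma. ∎

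For $0<r<R$, let $\Gamma_k$ be the supremum of $\|\varphi\circ f\|_A$ over real functions $f$ on $\{\pm1\}^k$ with degree at most $k/10$ and $\|f\|_A\le r$. Put
$$\tau(r)=\limsup_{k\to\infty}\frac{\log_2\Gamma_k}{k}\in[0,\tfrac12].$$

**Lemma 4.**

*(a) If $\tau(r)<1/2$, $w>0$ and $|t_0|+3w\le r$, then $\Psi(t)=\varphi(t_0+w\sin t)$ extends holomorphically to the strip $|\operatorname{Im}t|<(\frac12-\tau(r))\ln2$. In particular, $\varphi$ is real-analytic on $(-r,r)$.*

*(b) If $\tau(r)=0$, then $\varphi$ extends holomorphically to the disc $|z|<r$.*

*Proof of (a).* On $\{\pm1\}^k$, let $g(x)=\frac\pi{4k}\sum_jx_j$. For real $t$, take the Taylor polynomial of degree $\lfloor k/10\rfloor$ of $u\mapsto t_0+w\sin(t+u)$ at $0$, and let $f_t$ be its value at $u=g$. Then $f_t$ has degree at most $k/10$, and $\|f_t\|_A\le|t_0|+we^{\pi/4}\le r$. The pointwise Taylor error is at most $w/\lfloor k/10\rfloor!$. Since $\varphi$ is Lipschitz, for large $k$ we have
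$$\|\Psi(t+g)\|_A\le\Gamma_k+1\qquad\text{for all }t.$$

The $k$th Fourier coefficient of the periodic function $\Psi$ satisfies
$$\hat\Psi(k)\,e^{ikg}=\frac1{2\pi}\int_0^{2\pi}\Psi(t+g)e^{-ikt}\,dt.$$
Moreover, $e^{ikg}=\prod_j\big((1+ix_j)/\sqrt2\big)$ has $A$-norm $2^{k/2}$. Therefore $|\hat\Psi(\pm k)|\le2^{-k/2}(\Gamma_k+1)$, and the Fourier series converges in the stated strip. Inverting the sine near $0$ shows that $\varphi$ is analytic at $t_0$.

*Proof of (b).* Fix $r'<r$ and put $\phi(t)=\varphi(r't)$. By (a), there is $C_0$ such that $|\phi^{(j)}|\le C_0^jj!$ on $[-1,1]$ for all $j\ge1$.

Let $\mathcal B_k\phi(z)$ be the multilinear extension of $\phi(\frac1k\sum_ix_i)$, evaluated at $(z,\dots,z)$. For $k\ge10$, this polynomial is bounded by $\Gamma_k$ on the unit disc. For $z\in[-1,1]$ it equals $\mathbb E\phi(\bar X_k)$, where $\bar X_k$ is the average of $k$ independent signs with mean $z$.

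If $P$ is a polynomial of degree at most $j$, then $\mathbb EP(\bar X_k)$ is a polynomial in $1/k$ of degree at most $j$, with constant term $P(z)$. Fix a positive integer $K$, and put $k_i=K(j+i)$ for $0\le i\le j$. Lagrange extrapolation from the nodes $1/k_i$ to $0$ has weights
$$c_i=\frac{(j+i)^j}{\prod_{l\ne i}(i-l)},\qquad\sum_i|c_i|\le\frac{(4j)^j}{j!}\le11^j.$$
Let $Q_j=\sum_ic_i\mathcal B_{k_i}\phi$. Since $\tau(r)=0$, for large $j$ we have $|Q_j|\le12^j$ on the unit disc.

For $z\in[-1,1]$, the extrapolation reproduces the degree-$j$ Taylor polynomial of $\phi$ at $z$ exactly. Sub-Gaussian moment bounds then give
$$|Q_j(z)-\phi(z)|\le11^jC_0^{j+1}\max_i\mathbb E|\bar X_{k_i}-z|^{j+1}\le(C_1/\sqrt K)^{j+1},$$
where $C_1$ does not depend on $K$.

Now fix $\varrho<1$ and take $K>C_1^2$. By (R4), for large $j$ and $|z|\le\varrho$,
$$|Q_{j+1}(z)-Q_j(z)|\le2\big(12\,(C_1/\sqrt K)^\omega\big)^{j+1}.$$
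For sufficiently large $K$ these bounds are summable. Then $Q_j$ converges on $|z|<\varrho$ to a holomorphic function that agrees with $\phi$ on the real segment. Let $\varrho\to1$ and $r'\to r$. ∎

**Completing the proof of Theorem 3.** Fix $r<R$ and write $\tau=\tau(r)$. For infinitely many $k$, some admissible $f$ has $\Lambda\ge2^{(\tau-o(1))k}$. Take $d=\lceil2^{(1-\tau)k}\rceil$, so that $m\le d^2$. For large $k$, the function $f$ has at most $\sum_{j\le k/10}\binom kj\le2^{0.47k}\le d/2$ nonzero coefficients. Since $m/d\le2^{\tau k}$, Lemma 3 gives the claimed bound with
$$\kappa=\tau/(1-\tau).$$
It remains to choose $r$. If several of the following cases apply, use the best choice.

1. If $R>r(\psi)$, take $r(\psi)<r<R$. Lemma 4(b) forces $\tau>0$.
2. If $\psi$ is not analytic at some $t_0\in(-R,R)$, take $|t_0|<r<R$. Lemma 4(a) forces $\tau=1/2$.
3. For the logistic loss, take $t_0=0$, $w=R/4$ and $r=3R/4$. The function $\Psi$ has a pole at $i\operatorname{arsinh}(\pi/w)$. Lemma 4(a) gives $\frac12-\tau\le4\pi/(R\ln2)$, and so $\kappa\ge1-4(\frac12-\tau)\ge1-73/R$.

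The last statement of the theorem is Lemma 3 with $k=0$ and $f=0$. ∎

### A.7 Proof of Theorem 4

Let $k$ be odd and $m=2^k$. For each $u\in\{\pm1\}^k$, draw a uniform sign $z_u$ and form the record $x_u=\frac12(1,u/\sqrt k,z_u)$. For $v\in\{\pm1\}^k$, put $\theta_v=(-2,v/\sqrt k,0)$. Any further coordinates are zero. Then
$$1+\langle x_u,\theta_v\rangle=\frac{\langle u,v\rangle}{2k},$$
which has absolute value at least $1/(2k)$. The loss $F$ of these records is therefore affine on the ball of radius $1/(2k)$ around $\theta_v$, and this ball is feasible. The gradient at $\theta_v$ is public except in coordinate $k+2$, where it equals
$$g_v=\tfrac12\sum_u\mathbf 1[\langle u,v\rangle>0]\,z_u.$$

A record $x$ of norm at most $1/3$ adds exactly $1+\langle x,\theta\rangle$ to the objective. For each $v$ in turn, use $O(m)$ such records to cancel the public part of the gradient, and to sweep a term $-y\theta_{k+2}$ through the integers $y=-m,\dots,m$. These records do not depend on the signs. The stream has length $O(m^2)$, so we may take $m=\Theta(\sqrt T)$.

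Suppose an algorithm has error at most $\alpha$, where $\alpha>0$. With probability $0.99$, all its outputs have excess loss at most $100\alpha$. If $|y-g_v|>200k\alpha$, the output must then have a smaller objective than $\theta_v$. By convexity, its coordinate $k+2$ has the sign of $y-g_v$. The sweep therefore determines $g_v$ to within $200k\alpha+1$.

Now decode as in Step 5 of Lemma 3. By (R5),
$$\Lambda=\|(1+\mathrm{Maj}_k)/2\|_A=\Omega(\sqrt{m/k}).$$
Given the other signs, we estimate a randomly chosen $z_u$ with mean squared error at most $O((k\alpha+1)^2/\Lambda^2)+0.04$. A $(1,0.1)$-DP algorithm guesses a uniform sign incorrectly with probability at least $0.9/(1+e)>0.24$. Hence $k\alpha+1=\Omega(\sqrt{m/k})$, which gives $\alpha=\Omega(T^{1/4}/\log^{3/2}T)$. ∎
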